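\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tp}{^{\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sparse Nonlinear Regression with Arbitrary Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient methods for sparse regression, whether classical or learned, owe their sharp guarantees to incoherence or a similar property of the dictionary. Without such a property the problem is hard in the worst case. We show that no condition on the dictionary or on the support is needed once the nonzero \emph{values} are slightly random. For every dictionary with $n$ columns, every support of size $s$ and every polynomial signal-to-noise ratio, a polynomial-time algorithm selects $s\,n^{o(1)}$ columns and attains squared prediction error $\sigma^2 s\,n^{o(1)}$. This is within a subpolynomial factor of the rate of an oracle that knows the support. The guarantee extends to invertible nonlinear measurements. Without noise, a second algorithm recovers the signal exactly under linear independence alone, even for exponentially ill-conditioned dictionaries.
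\end{abstract}

\section{Introduction}

We study the recovery of a vector $x^*\in\R^n$ with at most $s$ nonzero entries from
\begin{equation}\label{model}
y=f(Ax^*)+\varepsilon .
\end{equation}
The dictionary $A\in\R^{m\times n}$ and the entrywise link $f$ are known, and $\varepsilon$ is noise. For the identity link and Gaussian noise of variance $\sigma^2$, a search over all supports achieves $\|A(\hat x-x^*)\|_2^2=O(\sigma^2s\log n)$ for every $A$. A central question is how close an efficient method can come to this bound.

For an arbitrary dictionary with unit columns, the Lasso guarantees the slow rate $O(\sigma\|x^*\|_1\sqrt{\log n})$ \cite{rt}, and least squares guarantees $\sigma^2\operatorname{rank}(A)$. Both can exceed $\sigma^2s$ by a polynomial factor. Hard thresholding methods select $O(\kappa s)$ columns, where $\kappa$ is a restricted condition number \cite{as}. Some loss is unavoidable for worst-case signals \cite{zwj,fkt}. In particular, under a standard complexity assumption, no efficient method can always find a good fit with $s\,2^{(\log n)^{1-\epsilon}}$ columns, even when an exact $s$-sparse fit exists \cite{fkt}.

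Deep unfolding \cite{lista} adapts the weights of an iterative method to the dictionary, and one of its aims has been to handle coherent dictionaries \cite{xin}. Its convergence theory nevertheless assumes small generalized coherence \cite{chen,alista}. So does the analysis of NLISTA, the network that Song, Cao, Wu, Yan and Zhang \cite{nlista} proposed for \eqref{model}, which is our starting point. Preconditioning removes such assumptions for several structured families of designs \cite{kkmr1,kkmr2}. Random supports and signs weaken the coherence requirement but do not remove it \cite{tropp08,cp}. The closest earlier result is due to Chandrasekaran, Meka and Stavropoulos \cite{cms}. For an arbitrary design and a uniformly random \emph{support}, they reach prediction error $\epsilon$ with $\mathrm{poly}(s,\log n,1/\epsilon)$ samples.

We let both the dictionary and the support be arbitrary, and assume only that the nonzero values have bounded densities, in the spirit of smoothed analysis \cite{st}. This includes the Bernoulli--Gaussian signals on which unfolded networks are usually tested, and it is incomparable with the model of \cite{cms}. Theorem~\ref{thm:main} gives the oracle error and the oracle sparsity up to a factor $\exp((\log n)^{2/3+o(1)})$, which is below the worst-case barrier of \cite{fkt}. Theorem~\ref{thm:link} treats nonlinear links. Theorem~\ref{thm:spark} gives exact recovery under linear independence alone. To our knowledge, these are the first polynomial-time guarantees of their kind for arbitrary dictionaries.

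\section{Algorithm Description}

Our algorithm is called the \emph{Dithered Reweighted Lasso} (DRL). Its input is
\begin{equation}\label{linear}
z=Ax^*+\sigma\xi,\qquad \xi\sim\cN(0,I_m)\text{ independent of }x^*,\quad \sigma>0 .
\end{equation}
Theorem~\ref{thm:link} reduces \eqref{model} to this form. We rescale the columns $A_j$ to have unit length, and let $c_x$ bound the scale of the entries of $x^*$ (see Assumption~\ref{as:x}). Fix any $H\ge\max\{3,\log(m+n+c_x^2/\sigma^2)\}$ and put
\begin{gather*}
\tau=4\sqrt H,\qquad \log q=H^{1/3}(\log H)^{2/3},\qquad \log\beta=H^{2/3}(\log H)^{1/3},\\
T=\lceil H/\log q\rceil,\qquad \nu_t=(T+2)\,\sigma^2q^{T-t}.
\end{gather*}
Note that $\tau>6$ and $T\le H+1$.

We first split the observation. Draw independent $g^{(0)},\dots,g^{(T+1)}\sim\cN(0,I_m)$ with average $\bar g$, and set $z^{(t)}=z+\sqrt{\nu_T}\,(g^{(t)}-\bar g)$. The cross-covariances cancel, so given $x^*$ these vectors are independent with law $\cN(Ax^*,\nu_TI)$.

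Each column has a weight, initially $\gamma_j^{(0)}=1/n$. The weights define an inner product, with norm $\|\cdot\|_{(t)}$, and a penalty:
\begin{equation}
G_t=I+\sum_{j=1}^n\gamma_j^{(t)}A_jA_j\tp,\qquad
\langle u,v\rangle_{(t)}=\frac{u\tp G_t^{-1}v}{\nu_t},\qquad
R_t(x)=\sum_{j=1}^n\|A_j\|_{(t)}|x_j| .
\end{equation}
Layer $t=0,\dots,T$ computes
\begin{align}
o^{(t)}&=z^{(t)}+\zeta^{(t)},\qquad \zeta^{(t)}\sim\cN(0,\nu_tG_t-\nu_TI),\label{dither}\\
x^{(t)}&\approx\arg\min_x\ \tfrac12\|o^{(t)}-Ax\|_{(t)}^2+2\tau R_t(x),\label{lasso}\\
F_t&=\big\{j:\ |\langle A_j,\,o^{(t)}-Ax^{(t-1)}\rangle_{(t)}|>2\tau\|A_j\|_{(t)}\big\},\label{flag}\\
\gamma_j^{(t+1)}&=\beta\gamma_j^{(t)}\ \text{ if }j\in F_t,\qquad \gamma_j^{(t+1)}=\gamma_j^{(t)}\ \text{ otherwise}.
\end{align}
We set $F_0=\emptyset$ and call the columns in $F_t$ \emph{flagged}. In \eqref{lasso}, any deterministic solver that comes within $1$ of the minimum value may be used.

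The \emph{leverage} of column $j$ is
\[
\ell_j^{(t)}=\gamma_j^{(t)}A_j\tp G_t^{-1}A_j=\nu_t\gamma_j^{(t)}\|A_j\|_{(t)}^2\in(0,1).
\]
After the last layer, each $j$ is placed in a set $\hat S$ independently with probability
\begin{equation}\label{sample}
p_j=\min\big\{1,\ 4\tau^2\ell_j^{(T)}+\|A_j\|_{(T)}|x_j^{(T)}|\big\}.
\end{equation}
The output $\hat x$ is a least squares fit to $z^{(T+1)}$ supported on $\hat S$. Apart from linear algebra, DRL solves $T+1$ Lasso problems, so it runs in polynomial time. We assume exact real arithmetic and Gaussian sampling throughout.

The role of $G_t$ is to suppress the directions in which signal has been found. Matrices of this form are standard in sparse Bayesian learning \cite{tipping}, and Wipf \cite{wipf} pointed out their value for correlated dictionaries. The matrix $G_t^{-1}A$ takes the place of the learned matrix in NLISTA.

The role of the dither $\zeta^{(t)}$ is to limit what the weights reveal about the values of $x^*$. In a fixed inner product, random values are unlikely to cancel, so a true column that is long relative to the noise gets flagged. An inner product computed from the data could create a cancellation. The dither keeps part of the randomness unused for the later layers. Controlling adaptivity by added noise is an idea from adaptive data analysis \cite{dwork}.

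\section{Convergence Analysis}

We make one assumption on the signal and one on the link. The letter $C$ denotes absolute constants.

\begin{assume}\label{as:x}
The vector $x^*$ vanishes outside a fixed set $S$ with $1\le|S|\le s$. For each $i\in S$ there is a number $b_i\in(0,c_x]$ such that, conditionally on the other entries, $x_i^*$ has a density that is at most $\phi$ times the density of $\cN(0,b_i^2)$.
\end{assume}

The set $S$ and the scales $b_i$ may depend on $A$ in any way. The algorithm knows none of $S$, $s$, $b_i$ and $\phi$. Independent centered Gaussian values have $\phi=1$. For another example, take any $s$-sparse $\bar x$ with $\|\bar x\|_\infty\le c_x$ and multiply each entry by an independent uniform variable on $[1-r,1]$, where $0<r\le1$. Then the assumption holds with $b_i=|\bar x_i|$ and $\phi=5/r$.

\begin{assume}\label{as:f}
The link $f$ is a bijection of $\R$, and its inverse is $1$-Lipschitz and can be evaluated.
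\end{assume}

After rescaling $y$, this covers every link whose derivative is bounded away from zero.

Given $x^*$ and the earlier layers, $o^{(t)}$ has law $\cN(Ax^*,\nu_tG_t)$. Hence the event
\[
\cG=\big\{|\langle A_j,o^{(t)}-Ax^*\rangle_{(t)}|\le\tau\|A_j\|_{(t)}\ \text{for all } j\le n,\ t\le T\big\}
\]
fails with probability at most $n(T+1)e^{-\tau^2/2}$. Write
\[
M_t=1+R_t(x^*),\qquad d_t=\sum_j\ell_j^{(t)}=\tr(I-G_t^{-1}).
\]
The number $d_t$ is the effective dimension of the suppressed directions. Four lemmas prepare the main theorem. All proofs are in the supplementary material.

\begin{lemma}\label{lem:lasso}
On $\cG$, we have $\|A(x^{(t)}-x^*)\|_{(t)}^2\le6\tau M_t$ and $R_t(x^{(t)})\le3M_t$ for all $t\le T$.
\end{lemma}

This is the usual slow rate, applied in the norm of layer $t$. The next lemma says that flags are cheap, however many columns receive them.

\begin{lemma}\label{lem:dim}
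On $\cG$, we have $d_T\le\beta q\sum_{t=0}^TM_t$.
\end{lemma}

Both bounds are useful only if $M_t$ stays near $s$ while $\nu_t$ decreases geometrically. This is the main step, and the only one that uses Assumption~\ref{as:x}.

\begin{lemma}\label{lem:key}
Let $\Lambda_0=(2\tau)^{T+1}(2q)^{H/\log\beta+1/2}$. Under Assumption~\ref{as:x}, $\E M_t\le2\phi s\Lambda_0$ for all $t\le T$.
\end{lemma}

The last lemma turns the weights into a small set of columns. It combines ridge leverage sampling \cite{am} with Maurey's empirical method \cite{pisier}. Let $V$ be the span of the columns indexed by $\hat S$.

\begin{lemma}\label{lem:sample}
Condition on $x^*$ and on layers $0,\dots,T$, and suppose that $\cG$ holds. Over the choice of $\hat S$, there is an event $\cG'$ of probability at least $1-me^{-\tau^2/2}$ such that
\[
\E|\hat S|\le4\tau^2d_T+3M_T,\qquad \E\big[\dist(Ax^*,V)^2\,\mathbf 1_{\cG'}\big]\le28\tau\nu_TM_T .
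\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $A$ be any matrix with unit columns, let Assumption~\ref{as:x} hold, and let $\delta\in[1/n,1)$. Put
\[
K=\frac{\phi s}{\delta}\exp\!\big(CH^{2/3}(\log H)^{1/3}\big).
\]
With probability at least $1-\delta$, the output of DRL on the input \eqref{linear} satisfies
\begin{equation}\label{main}
|\hat S|\le K\qquad\text{and}\qquad\|A(\hat x-x^*)\|_2^2\le\sigma^2K .
\end{equation}
\end{theorem}

If $m$ and $c_x/\sigma$ are polynomial in $n$ and $\phi/\delta=n^{o(1)}$, then $K=s\,n^{o(1)}$. For comparison, least squares on the true support has expected error $\sigma^2s$ when its $s$ columns are independent.

\begin{theorem}\label{thm:link}
Consider the model \eqref{model} under Assumptions~\ref{as:x} and~\ref{as:f}, with $A,\sigma,H,\delta,K$ as above.
\begin{enumerate}
\item[(a)] Suppose that $\|\varepsilon\|_2\le\delta\sigma$, where $\varepsilon$ may depend on $x^*$. Run DRL on $f^{-1}(y)+\sigma\xi$ with a fresh $\xi\sim\cN(0,I_m)$. Then \eqref{main} holds with probability at least $1-2\delta$.
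\item[(b)] Suppose that $\varepsilon\sim\cN(0,\sigma^2I_m)$ is independent of $x^*$. Suppose also that $f^{-1}$ has a holomorphic extension to a strip $|\operatorname{Im}u|<\varrho$ with $\varrho>\tau\sigma$, which can be evaluated and has derivative bounded by $1$. Then an entrywise randomized transformation of $y$, followed by DRL, gives $|\hat S|\le K$ and $\|A(\hat x-x^*)\|_2^2\le\tau^4\sigma^2K$ with probability at least $1-2\delta$.
\end{enumerate}
\end{theorem}

Because $\hat x$ is sparse, these bounds also control $\hat x-x^*$ whenever small sets of columns are independent. In the noiseless case this gives exact recovery at almost linear sparsity, with any polynomial restricted condition number.

\begin{corollary}\label{cor}
Fix $a>0$ and $\eta\in(0,1]$. Let $m\le n$ and $\varepsilon=0$, let Assumption~\ref{as:f} hold, and let $x^*$ have independent $\cN(0,1)$ entries on an arbitrary set of size $s$. Suppose that $A$ has unit columns and that $\|Av\|_2\ge n^{-a}\|v\|_2$ whenever $\|v\|_0\le sn^\eta$. Then $x^*$ can be recovered exactly in polynomial time with probability $1-o(1)$.
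\end{corollary}

A variant of DRL removes the condition number altogether, at the price of a worse dependence on $s$. In the next statement the columns are not normalized, and $N$ measures the size of the input.

\begin{theorem}\label{thm:spark}
Let $\varepsilon=0$ and $\delta\in(0,1)$, and let Assumptions~\ref{as:x} and~\ref{as:f} hold. Let $A$ be an integer matrix and let $N\ge\max\{m,n,16\}$ satisfy $\|A_j\|_2\le2^N$ and $2^{-N}\le b_i\le2^N$ for all $j$ and all $i\in S$. Suppose that every $D$ columns of $A$ are linearly independent, for an integer $D$ with
\begin{equation}\label{spark}
n\ \ge\ D\ \ge\ (2\phi s/\delta)^{C\log\log N}\exp\!\big(C\sqrt{\log N\log\log N}\big).
\end{equation}
Then a randomized algorithm, given $A,y,D,N$, returns $x^*$ within $\mathrm{poly}(N)$ operations with probability at least $1-\delta$.
\end{theorem}

For $N=\mathrm{poly}(n)$, fixed $\phi$ and $\delta$, and $s\le n^{o(1/\log\log n)}$, it is enough that every $n^{o(1)}$ columns are independent.

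\section{Examples}

The bounds above are asymptotic, and we report no numerical experiments. Three examples illustrate their scope.

First, random values do not rescue the ordinary Lasso. We use a pair of nearly parallel columns, as in \cite{cp}. Let $m=n$, $\sigma=1/n$ and $\sin\alpha=n^{-1/2}$. Take $A_{1,2}=e_1\cos\alpha\pm e_2\sin\alpha$ and $A_j=e_j$ for $j\ge3$, and let $x^*$ be standard Gaussian on $S=\{1,2\}$. With constant probability, $|x_1^*-x_2^*|\ge|x_1^*+x_2^*|+1$. On this event, let $\tilde x$ minimize $\frac12\|z-Ax\|_2^2+\lambda\|x\|_1$.
\begin{itemize}
\item If $\lambda\le\sigma$, the squared error is at least $\sigma^2\sum_{j\ge3}(|\xi_j|-1)_+^2$.
\item If $\lambda>\sigma$ and $\tilde x_1\tilde x_2<0$, the optimality conditions give $|(z-A\tilde x)_2|=\lambda/\sin\alpha$. The error is then at least $\sigma(\sqrt n-|\xi_2|)$.
\item If $\tilde x_1\tilde x_2\ge0$, the $1$-Lipschitz function $v\mapsto|v_2|\cos\alpha-|v_1|\sin\alpha$ is nonpositive at $A\tilde x$. At $Ax^*$ it is at least $\sin\alpha\cos\alpha=\sigma\sqrt{n-1}$.
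\end{itemize}
So with constant probability the squared error is $\Omega(\sigma^2n)$ for every $\lambda$, whereas Theorem~\ref{thm:main} gives $\sigma^2n^{o(1)}$.

Second, consider the link $f(u)=2u+\cos u$ and the Bernoulli--Gaussian signals used in \cite{nlista}. Given the support, Assumption~\ref{as:x} holds with $\phi=1$. On the strip $|\operatorname{Im}u|\le0.9$ we have $\operatorname{Re}(2f)'\ge4-2\cosh0.9>1$, so $2f$ expands distances there. After doubling $y$, Theorem~\ref{thm:link}(b) therefore applies with $\varrho=0.9$, for every dictionary.

Third, suppose that before normalization the rows of $A$ are independent $\cN(0,\Sigma)$ vectors, independent of $x^*$, with $\Sigma$ arbitrary. If $m\ge C(K+s)\log n$, the standard union bound over supports gives, with high probability, $v\tp\Sigma v\le4\|Av\|_2^2/m$ for all $(K+s)$-sparse $v$. Then \eqref{main} bounds the out-of-sample error by $4\sigma^2K/m$.

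\section{Conclusion}

When the nonzero values are slightly random, sparse regression with an invertible link can be solved efficiently for every dictionary and every support, with a subpolynomial loss. The proof uses the randomness of each value gradually, one scale after another. We have not reduced the loss to a power of $\log n$, and we have not combined the almost linear sparsity of Corollary~\ref{cor} with the arbitrary conditioning of Theorem~\ref{thm:spark}. Discrete values and noninvertible links also remain outside our results.

\newpage
\appendix
\begin{center}
{\Large\textbf{Sparse Nonlinear Regression with Arbitrary Dictionaries\\ (Supplementary Material)}}
\end{center}

\section{Proof of Lemma \ref{lem:lasso}}
\begin{proof}
Put $v=A(x^{(t)}-x^*)$. Comparing the objective \eqref{lasso} at $x^{(t)}$ and at $x^*$ gives
\[
\tfrac12\|v\|_{(t)}^2+2\tau R_t(x^{(t)})\le\langle v,o^{(t)}-Ax^*\rangle_{(t)}+2\tau R_t(x^*)+1 .
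\]
On $\cG$ the inner product is at most $\tau R_t(x^{(t)})+\tau R_t(x^*)$. Hence $\frac12\|v\|_{(t)}^2+\tau R_t(x^{(t)})\le3\tau M_t$.
\end{proof}

\section{Proof of Lemma \ref{lem:dim}}
\begin{proof}
Since $G_t\succeq G_{t-1}$ and $\nu_t=\nu_{t-1}/q$, every vector $v$ satisfies
\begin{equation}\label{growth}
\|v\|_{(t)}^2\le q\|v\|_{(t-1)}^2 .
\end{equation}
Fix $t\ge1$ and let $v=A(x^*-x^{(t-1)})$. On $\cG$, each $j\in F_t$ has $|\langle A_j,v\rangle_{(t)}|>\tau\|A_j\|_{(t)}$. Therefore
\[
\tau^2\sum_{j\in F_t}\ell_j^{(t)}\le\sum_{j=1}^n\nu_t\gamma_j^{(t)}\langle A_j,v\rangle_{(t)}^2
=\frac{v\tp G_t^{-1}(G_t-I)G_t^{-1}v}{\nu_t}\le\|v\|_{(t)}^2\le6\tau qM_{t-1},
\]
by \eqref{growth} and Lemma~\ref{lem:lasso}. The map $G\mapsto\tr G^{-1}$ is convex, and $G_t^{-2}\preceq G_t^{-1}$. As $\tau>6$, it follows that
\[
d_{t+1}-d_t\le\tr\big(G_t^{-2}(G_{t+1}-G_t)\big)\le(\beta-1)\sum_{j\in F_t}\ell_j^{(t)}\le\beta qM_{t-1}.
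\]
Finally, $d_1=d_0\le\sum_j\gamma_j^{(0)}=1\le M_T$. Summing over $1\le t\le T-1$ proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}
\begin{proof}
Fix $i\in S$ and condition on all other entries of $x^*$. Let $\tilde\E$ denote expectation in the experiment where $x_i^*\sim\cN(0,b_i^2)$ instead. The law of the layers given $x^*$ is the same in both experiments. So Assumption~\ref{as:x} gives $\E X\le\phi\tilde\E X$ for every nonnegative function $X$ of $x^*$ and the layers. Since $\phi\ge1$, it suffices to prove
\begin{equation}\label{goal}
\tilde\E\big[|x_i^*|\,\|A_i\|_{(t)}\big]\le\Lambda_0 .
\end{equation}

Let $\mathcal F_t$ be generated by $o^{(0)},\dots,o^{(t)}$, and define
\[
\rho_t=b_i^2\|A_i\|_{(t)}^2,\qquad P_t=1+\sum_{u=0}^t\rho_u,\qquad h_t=\#\{u\le t:\ i\in F_u\}.
\]
The quantities $G_t$, $\rho_t$, $P_t$ and $x^{(t-1)}$ are $\mathcal F_{t-1}$-measurable. Because $\nu_0\ge\sigma^2e^H\ge c_x^2$, we have $P_0\le2$. By \eqref{growth}, $\rho_t\le q\rho_{t-1}$, and so
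\begin{equation}\label{ratio}
P_t/P_{t-1}\le2q .
\end{equation}

\emph{Step 1: a large increase of $P_t$ is likely to produce a flag.}
As a function of $x_i^*$, the likelihood of $o^{(0)},\dots,o^{(t-1)}$ is proportional to
\[
\prod_{u<t}\exp\big(-\tfrac12\|o^{(u)}-Ax^*\|_{(u)}^2\big).
\]
Indeed, each $G_u$ is determined by the preceding observations and does not otherwise involve $x_i^*$. Thus, given $\mathcal F_{t-1}$, the variable $x_i^*$ is Gaussian with variance $b_i^2/P_{t-1}$.

The statistic $\langle A_i,o^{(t)}-Ax^{(t-1)}\rangle_{(t)}/\|A_i\|_{(t)}$ is the sum of $x_i^*\|A_i\|_{(t)}$, an $\mathcal F_{t-1}$-measurable term, and an independent standard Gaussian. Given $\mathcal F_{t-1}$, it is therefore Gaussian with variance $1+\rho_t/P_{t-1}=P_t/P_{t-1}$. Whatever its mean is,
\begin{equation}\label{miss}
\tilde\PP(i\notin F_t\mid\mathcal F_{t-1})\le\frac{4\tau}{\sqrt{2\pi}}\sqrt{\frac{P_{t-1}}{P_t}} .
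\end{equation}

\emph{Step 2: a potential.}
Let $Z_t=\sqrt{P_t}\,(2q)^{-h_t/2}$. If $i\in F_t$, then $Z_t\le Z_{t-1}$ by \eqref{ratio}. Otherwise $Z_t=Z_{t-1}\sqrt{P_t/P_{t-1}}$. By \eqref{miss},
\[
\tilde\E[Z_t\mid\mathcal F_{t-1}]\le\Big(1+\frac{4\tau}{\sqrt{2\pi}}\Big)Z_{t-1}\le2\tau Z_{t-1}.
\]
Hence $\tilde\E Z_t\le\sqrt2\,(2\tau)^T$.

\emph{Step 3: many flags make the column short.}
We have $\gamma_i^{(t)}=\beta^{h_{t-1}}/n$, with $h_{-1}=0$. Since $\ell_i^{(t)}\le1$ and $\nu_t\ge\sigma^2$,
\[
\rho_t\le\frac{b_i^2}{\nu_t\gamma_i^{(t)}}\le e^{2H}\beta^{-h_{t-1}} .
\]
So either $\rho_t\le1$ or $h_t\le2H/\log\beta+1$. In both cases $\sqrt{\rho_t}\le1+Z_t(2q)^{H/\log\beta+1/2}$. Consequently
\[
\tau\,\tilde\E\sqrt{\rho_t}\le\tau+\Lambda_0/\sqrt2 .
\]

To finish, write $x_i^*=b_ig$ with $g$ standard Gaussian, and note that $\rho_t\le c_x^2/\sigma^2\le e^H$ always. Then
\[
\tilde\E\big[|g|\sqrt{\rho_t}\big]\le\tau\,\tilde\E\sqrt{\rho_t}+e^{H/2}\,\tilde\E\big[|g|\mathbf 1_{|g|>\tau}\big]\le\tau+\Lambda_0/\sqrt2+1\le\Lambda_0,
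\]
where the last step uses $\Lambda_0\ge4\tau^2$. This is \eqref{goal}.
\end{proof}

\section{Proof of Lemma \ref{lem:sample}}
\begin{proof}
The bound on $\E|\hat S|=\sum_jp_j$ follows from \eqref{sample} and Lemma~\ref{lem:lasso}.

We use the matrix Chernoff bound \cite{tropp12} in the following form. If $X_j$ are independent positive semidefinite $m\times m$ matrices with $\|X_j\|\le r$ and $\sum_j\E X_j=I$, then $\PP(\lambda_{\min}(\sum_jX_j)\le\frac12)\le me^{-1/(8r)}$. Let
\[
\tilde G=I+\sum_{j\in\hat S}p_j^{-1}\gamma_j^{(T)}A_jA_j\tp .
\]
The matrix $G_T^{-1/2}\tilde GG_T^{-1/2}$ has mean $I$. Each summand with $p_j<1$ has norm at most $\ell_j^{(T)}/p_j\le1/(4\tau^2)$. The remaining terms are deterministic and can be cut into equal pieces of at most that norm. Hence $\cG'=\{\tilde G\succeq G_T/2\}$ has probability at least $1-me^{-\tau^2/2}$.

The matrix $\tilde G$ preserves $V$ and acts as the identity on $V^\perp$. So on $\cG'$ every vector $v$ satisfies
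\begin{equation}\label{dist}
\dist(v,V)^2\le v\tp\tilde G^{-1}v\le2\nu_T\|v\|_{(T)}^2 .
\end{equation}
Define $\tilde x_j=\mathbf 1_{j\in\hat S}\,x_j^{(T)}/p_j$. Then $A\tilde x\in V$, and by independence
\[
\E\|A(\tilde x-x^{(T)})\|_{(T)}^2=\sum_{j:\,p_j<1}(p_j^{-1}-1)\,|x_j^{(T)}|^2\|A_j\|_{(T)}^2\le R_T(x^{(T)})\le3M_T .
\]
Apply \eqref{dist} to $v=A(x^*-\tilde x)$ and use Lemma~\ref{lem:lasso}. This gives the bound $4\nu_T(6\tau+3)M_T\le28\tau\nu_TM_T$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
The noise in $z^{(T+1)}$ is independent of $x^*$, of the layers and of $\hat S$. Given all of these, the expectation of $\|A(\hat x-x^*)\|_2^2$ is $\dist(Ax^*,V)^2+\nu_T\dim V$. Put $X=|\hat S|+\|A(\hat x-x^*)\|_2^2/\sigma^2$. Lemmas~\ref{lem:dim}, \ref{lem:key} and~\ref{lem:sample} give
\[
\E[X\mathbf 1_{\cG\cap\cG'}]\le C(T+2)\tau^2\beta q\sum_{t=0}^T\E M_t\le2C(T+2)^2\tau^2\beta q\,\Lambda_0\,\phi s .
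\]
Each of $\log\beta$, $\log q$, $(T+1)\log(2\tau)$ and $H\log(2q)/\log\beta$ is $O(H^{2/3}(\log H)^{1/3})$. So the right side is at most $\delta K/2$ when the constant in $K$ is large enough. Moreover, $\cG\cap\cG'$ fails with probability at most $(T+2)e^He^{-8H}\le e^{-6H}\le\delta/2$. Markov's inequality now gives $\PP(X>K)\le\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:link}}
\begin{proof}
In each case we produce a vector $z$ such that the law of $(x^*,z)$ is within total variation distance $\delta$ of a model of the form \eqref{linear}. Theorem~\ref{thm:main} then applies.

(a) We have $f^{-1}(y)=Ax^*+e$ with $\|e\|_2\le\delta\sigma$. Condition on $x^*$ and $\varepsilon$. By Pinsker's inequality, $\cN(Ax^*+e,\sigma^2I)$ and $\cN(Ax^*,\sigma^2I)$ are at distance at most $\|e\|_2/(2\sigma)\le\delta$.

(b) We build an exact signed kernel and then truncate it, a strategy used in \cite{lbp}. Let $\sigma'=\tau^2\sigma$ and $\omega=e^{-\tau^2/2}$. Let $\psi$ be the density of $\cN(0,\sigma'^2)$, viewed as an entire function.

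Consider one coordinate $Y=\mu+\sigma\xi$ of $y$, and draw $\zeta\sim\cN(0,1)$. If $|\zeta|>\tau$, output $0$. Otherwise write $f^{-1}(Y+\mathrm i\sigma\zeta)=a+\mathrm ib$, so that $|b|\le\sigma\tau=\sigma'/\tau$, and put
\[
k(w)=\operatorname{Re}\psi(w-a-\mathrm ib)=e^{b^2/(2\sigma'^2)}\,\psi(w-a)\cos\frac{b(w-a)}{\sigma'^2}.
\]
Then $\int k=1$ and $|k(w)|\le2\psi(w-a)$. On the interval $|w-a|\le\tau\sigma'$ the cosine is at least $\cos1>0$. Output a sample from the normalized restriction $\tilde k$ of $k$ to this interval, which can be drawn by rejection. The integral of $|k|$ outside the interval is at most $2\omega$, so $\|\tilde k-k\|_{L^1}\le4\omega$.

The event $\mathcal D=\{\xi^2+\zeta^2\le\tau^2\}$ has probability $1-\omega$. For real $w$, the function $u\mapsto\psi(w-f^{-1}(\mu+\sigma u))$ is holomorphic near the disc $|u|\le\tau$. The law of $\xi+\mathrm i\zeta$ is rotation invariant, so the mean value property gives
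\[
\E[k(w)\mathbf 1_{\mathcal D}]=(1-\omega)\,\psi(w-f^{-1}(\mu)).
\]
The output is therefore within total variation distance $\frac12(4\omega+\omega+\omega)=3\omega$ of $\cN(f^{-1}(\mu),\sigma'^2)$. Over all coordinates the distance is at most $3m\omega\le\delta$. We run DRL with noise level $\sigma'\ge\sigma$, for which the same $H$ is admissible.
\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
Apply Theorem~\ref{thm:link}(a) with $\sigma=n^{-a-3}$, $\delta=n^{-\eta/2}$ and $H=O(\log n)$. For large $n$ we have $K+s\le sn^\eta\le n^2$, so $\|\hat x-x^*\|_2\le n^a\sigma\sqrt K<n^{-2}$. With probability at least $1-1/n$, every nonzero entry of $x^*$ has magnitude at least $n^{-2}$. Then $S\subseteq\hat S$. The columns indexed by $\hat S$ are independent, so $x^*$ is the unique solution of $Ax=f^{-1}(y)$ supported on $\hat S$.
\end{proof}

\section{Proof of Theorem \ref{thm:spark}}

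We make two changes to DRL. The leverages are prescribed directly, which is a one-sided form of Forster's transform \cite{forster,hm}. Also, the weights are updated at memoryless random times, a device familiar from graph decompositions \cite{ls}. In this section $z=f^{-1}(y)=Ax^*$, and the parameters are
\[
\tau=C_0\sqrt{\log N},\qquad Q=1000\tau,\qquad \log\beta=\sqrt{\log N\log\log N},\qquad \bar h=\lceil\log n/\log\beta\rceil,
\]
where $C_0$ is a large absolute constant.

Start with $w_j=1/n$ for all $j$. Each \emph{round} consists of the following steps.
\begin{enumerate}
\item If $\sum_jw_j>D/2$, abort. Let $J=\{j:w_j\ge1\}$. If $z$ lies in the span of the columns indexed by $J$, return its coefficient vector.
\item Compute a matrix $L$ with $\|L\|\le1$ and $LA_j=0$ for $j\in J$, such that the unit vectors $u_j=LA_j/\|LA_j\|_2$, $j\notin J$, satisfy
\begin{equation}\label{frame}
\sum_{j\notin J}w_ju_ju_j\tp\preceq2I\qquad\text{and}\qquad\|LA_j\|_2\ge2^{-O(N^3)}.
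\end{equation}
\item For $l=1,2,\dots$, make a \emph{probe} $o_l=\lambda_lLz+g_l$, where $\lambda_l=4^{-N}Q^{l-1}$ and $g_l\sim\cN(0,I)$ is fresh. Flag each $j\notin J$ with $|u_j\tp o_l|>2\tau$, and toss a fair coin. Stop at the first probe that has both a flag and heads.
\item Multiply $w_j$ by $\beta$ for every $j$ flagged in the last probe.
\end{enumerate}

\begin{proof}
By \eqref{spark} we have $s\le D/2$ and $\phi s/\delta\le N$. The entries $x_i^*$, $i\in S$, are almost surely nonzero. Since $|J|\le D/2$, the span test in Step 1 succeeds exactly when $S\subseteq J$, and it then returns $x^*$. In particular, the test reveals nothing about the values. When it fails, $Lz$ is a nonzero vector in the span of the $u_j$, so the round ends almost surely.

\emph{Construction of $L$.}
Let $\Pi$ be the projection onto the orthogonal complement of the columns indexed by $J$. Put $B_j=\Pi A_j$ and $G=I+\sum_{j\notin J}\gamma_jB_jB_j\tp$. Start from $\gamma_j=1$, and double $\gamma_j$ as long as some $j\notin J$ has $\gamma_jB_j\tp G^{-1}B_j<w_j/2$. By the matrix determinant lemma, each doubling increases
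\[
\Phi=\sum_{j\notin J}w_j\log\gamma_j-\log\det G
\]
by at least $w_j(\log2-\frac12)\ge1/(6n)$. Initially $\Phi\ge-3nN$.

Let $U$ be disjoint from $J$ with $|U|+|J|\le D$. The Cauchy--Binet formula, the integrality of $A$ and Hadamard's inequality give
\[
\det G\ \ge\ \det(B_U\tp B_U)\prod_{j\in U}\gamma_j
=\frac{\det(A_{U\cup J}\tp A_{U\cup J})}{\det(A_J\tp A_J)}\prod_{j\in U}\gamma_j\ \ge\ 4^{-nN}\prod_{j\in U}\gamma_j .
\]
The vector $(w_j)_{j\notin J}$ has entries in $[0,1]$ and sum at most $D-|J|$. It is therefore a convex combination of indicator vectors of such sets $U$, and so $\Phi\le nN\log4$. Thus the procedure stops after $O(N^3)$ doublings. For $L=G^{-1/2}\Pi$ we then have $\gamma_j\|LA_j\|_2^2\ge w_j/2$ and $\sum_{j\notin J}\gamma_j(LA_j)(LA_j)\tp\preceq I$. These two facts give \eqref{frame}.

\emph{A supermartingale for each true column.}
Fix $i\in S$, condition on the other entries, and pass to the experiment with $x_i^*\sim\cN(0,b_i^2)$. For a probe, put $\rho_l=b_i^2\lambda_l^2\|LA_i\|_2^2$. Let $P$ be $1$ plus the sum of these numbers over all probes so far, in all rounds. Let $h\le\bar h$ be the number of times $w_i$ has been multiplied. As in the proof of Lemma~\ref{lem:key}, given all past probes and coins, $x_i^*$ is Gaussian with variance $b_i^2/P$. Define $\theta\le1/100$ by $Q^{2\theta}=1.01$. We claim that $P^\theta2^{-h}$, observed at the ends of rounds, is a supermartingale.

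Nothing changes in a round with $i\in J$. Otherwise, condition on the start of the round, and let $P$ denote the value at that time. Let $l_*$ be the index of the last probe, and let $Y$ be the factor by which $P^\theta2^{-h}$ changes. Since $0<\rho_1\le1\le P$, there is a last index $l_0$ with $\rho_{l_0}\le P$. The round multiplies $P$ by at most $1+2Q^{2(l_*-l_0)}$. Put $p=\PP(l_*\ge l_0+2)$.

Each probe is followed by another with conditional probability at least $1/2$. Hence $\PP(l_*=l_0+1)\le2p$, and $\PP(l_*=l_0-a)\le2^{a+2}p$ for $a\ge0$. Therefore
\[
\E[(Y-1)\mathbf 1_{l_*\le l_0+1}]\le2p\,(1.01^2-1)+\sum_{a\ge0}2^{a+2}p\cdot2\theta Q^{-2a}\le p/4 .
\]

Now consider a probe $l\ge l_0+2$. Here $P+\sum_{l'<l}\rho_{l'}\le3\rho_{l-1}$, so $u_i\tp o_l$ is conditionally Gaussian with variance at least $Q^2/3$. It follows that $i$ is not flagged with conditional probability at most $3\tau/Q=0.003$. At such a probe, the round therefore continues with probability at most $0.51$. It ends and increases $h$ with probability at most $1/2$, and it ends without increasing $h$ with probability at most $0.003$. If $l_*=l_0+2+a$, then $P^\theta$ grows by a factor of at most $1.01^{a+3}$. Hence
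\[
\E[Y\mathbf 1_{l_*\ge l_0+2}]\le p\sum_{a\ge0}0.51^a\,1.01^{a+3}\,\big(\tfrac14+0.003\big)\le3p/4 .
\]
Altogether $\E Y\le(1-p)+p/4+3p/4=1$, which proves the claim.

Let $P_*=(4\phi s2^{\bar h}/\delta)^{1/\theta}$. By the maximal inequality for nonnegative supermartingales, $P$ ever exceeds $P_*$ with probability at most $\delta/(4\phi s)$. Return to the true law and take a union bound over $i\in S$. With probability at least $1-\delta/4$, we get $P\le P_*$ for every true column at all times. Also, $|x_i^*|\le\tau b_i$ for all $i\in S$, except with probability $\phi se^{-\tau^2/2}\le\delta/4$.

Put $M=\tau s\sqrt{P_*}$. On these two events, every probe has $\sum_{i\in S}|x_i^*|\lambda_l\|LA_i\|_2\le M$. Its signal $v=\lambda_lLz$ therefore satisfies
\begin{equation}\label{signal}
\|v\|_2\le M\qquad\text{and}\qquad\|v\|_2^2\le M\max_{i\in S\setminus J}|u_i\tp v| .
\end{equation}
Moreover, each round has $O(N^3)$ probes. This follows from the second part of \eqref{frame} and the bound $\rho_l\le P_*$ for any $i\in S\setminus J$, since $P_*\le N$ by \eqref{size} below.

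\emph{Cost of the rounds.}
Put $r=4s\bar hM/\delta$. We have $1/\theta=O(\log\log N)$ and $\bar h/\theta=O(\sqrt{\log N\log\log N})$. So, for a large enough constant $C$, condition \eqref{spark} implies
\begin{equation}\label{size}
1+r\beta M^2\le D/2 .
\end{equation}
In particular $r\le N$, so the first $r$ rounds contain $O(N^4)$ probes, with a constant independent of $C_0$. Choose $C_0$ so that, with probability at least $1-\delta/4$, we have $|u_j\tp g_l|\le\tau$ for all $j\notin J$ in that many probes. A flagged column then has $|u_j\tp v|>\tau$. By \eqref{frame} and \eqref{signal}, the columns flagged in one probe have total weight at most $2\|v\|_2^2/\tau^2\le M^2$. Each round thus adds at most $\beta M^2$ to $\sum_jw_j$. By \eqref{size}, the first $r$ rounds cause no abort.

\emph{Progress.}
Let $a=\lceil\log M/(2\log Q)\rceil$, so that $Q^{2a}\ge M$ and $2^a\le M$. Call a round \emph{lucky} if the $a$ coins starting at its first probe with a flag are all tails. Given the past, each round is lucky with probability $2^{-a}$. By Markov's inequality, with probability at least $1-\delta/4$ the algorithm either halts or completes $s\bar h$ lucky rounds within $r$ rounds.

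Work on the intersection of the four events above, which has probability at least $1-\delta$. At the first probe with a flag, $\|v\|_2>\tau$. At the last probe of a lucky round, $\|v\|_2^2>\tau^2M\ge3\tau M$. By \eqref{signal}, some $i\in S\setminus J$ then has $|u_i\tp v|>3\tau$, so it is flagged and its weight is multiplied. A column enters $J$ after $\bar h$ multiplications. Hence $S\subseteq J$ after at most $s\bar h$ lucky rounds, and the algorithm returns $x^*$. It has used at most $N$ rounds, each with $\mathrm{poly}(N)$ operations.
\end{proof}

\end{document}
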